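# Noisy Interactive Graph Search with a Finite Crowd

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In noisy interactive graph search, a hidden node of a tree is located by reachability questions, each with its own known error rate. For fixed degree, noise level and accuracy, Cong et al. (KDD 2022) need $O(\log n)$ questions, provided that any question can be put to arbitrarily many independent workers. We determine how far this guarantee extends when each question can be put to at most $w$ workers. Fix $w$ and bounds $e_1,\dots,e_d\in(0,1/2)$ on the error rates of the children of each node. We ask for accuracy within a fixed $\varepsilon<1/2$ of what all the answers would give. Then $O(\log n)$ queries suffice on all trees and priors **if and only if** $\sum_i(4e_i(1-e_i))^w<1$. At equality the worst-case cost is $\Theta(\log n\log\log n)$. Beyond it the cost is $\Theta((\log n)^\kappa)$ for an explicit $\kappa>1$, up to a second threshold past which it is polynomial in $n$. The lower bounds apply to every adaptive strategy, on hierarchies where the available answers identify the target with probability $1-o(1)$.

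**KEYWORDS:** Crowdsourcing; Interactive Graph Search; Persistent Noise; Lower Bounds

## 1 INTRODUCTION

Placing an object in a large taxonomy is a common crowdsourcing task. Interactive graph search (IGS) [14] breaks it into questions of the form "does the object belong under category $v$?". Cong et al. [5] let the answer at $v$ be wrong with a node-dependent probability. Their Bayesian strategy asks at most $2\log_\alpha n$ questions in expectation, where $\alpha>1$ depends on the degree, the noise and the accuracy.

That strategy may return to one question any number of times, and it needs a fresh independent answer on each visit. In contrast, the baselines in [5] use 1, 5 or 9 workers per question. This raises the question of whether logarithmic cost can be kept with a panel of fixed size.

Consider a photograph of a kestrel. Suppose that the panel happens to reject *raptor* and *falcon*. Asking again is impossible. The evidence that corrects the mistake lies further down, and we can reach it only by exploring many branches that look equally unpromising. Such runs of bad answers are rare, but their cost is heavy-tailed. We show that one run can cost more than the rest of the search.

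Our contributions are as follows.

- We formulate the problem and state its worst-case complexity for every fixed panel size and noise profile (Section 2).
- We reduce inference to finding a short list that contains the target (Section 3).
- We prove lower bounds for all adaptive strategies, including those that query deep nodes before their ancestors (Section 4).
- We give strategies for arbitrary trees and priors. They match the lower bounds up to constant factors in the three polylogarithmic regimes, and match the exponent in the remaining one (Section 5).

The exponent $\kappa$ is the reciprocal of a Pareto exponent of the kind known from sequential decoding. Section 6 explains what we take from that theory.

## 2 PROBLEM DEFINITION

Let $T$ be a rooted tree with $n$ nodes, and let $T_v$ be the subtree rooted at $v$. The target $z$ is drawn from a known prior $\pi$. We write $v\to z$, and call $v$ *on-path*, if $z\in T_v$. Otherwise $v$ is *off-path*.

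Each node $v$ holds $w$ answers to the question "$v\to z$?". Given $z$, all answers are independent, and those at $v$ are wrong with a known probability $e_v$. A query reveals one answer. The $w$ answers at $v$ form its *label* $X_v$. Since $w$ is fixed, we count labels read, which changes costs by at most a factor $w$. The root's label is uninformative and is ignored.

Fix $d\ge2$ and a *profile* $\mathbf e=(e_1,\dots,e_d)\in(0,1/2)^d$. A hierarchy has this profile if the children of each node have distinct types in $\{1,\dots,d\}$, and a child of type $i$ has error rate at most $e_i$. For example, $(e^*,\dots,e^*)$ describes all hierarchies with at most $d$ children per node and error rates at most $e^*$.

Finitely many answers may not determine $z$. Let $A^*$ be the accuracy of the maximum a posteriori (MAP) estimate computed from all labels.

**Definition 1 (Finite-Crowd IGS).** *A strategy is $\varepsilon$-accurate if it returns $z$ with probability at least $A^*-\varepsilon$. Let $\mathsf C(n)$ be the supremum, over instances with profile $\mathbf e$ and at most $n$ nodes, of the least expected cost of an $\varepsilon$-accurate strategy.*

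Let $P_i$ and $Q_i$ be the laws of an on-path and an off-path label with error rate $e_i$. Their Rényi divergence of order $t\in(0,1)$ is
$$D_i(t)=\frac{w}{t-1}\ln\left((1-e_i)^te_i^{1-t}+e_i^t(1-e_i)^{1-t}\right).$$
It increases strictly from $0$ to $D_i(1)=w(1-2e_i)\ln\frac{1-e_i}{e_i}$. Define
$$K(t)=\sum_{i=1}^d\exp(-D_i(t)),\qquad\text{so that}\qquad K(1/2)=\sum_{i=1}^d\big(4e_i(1-e_i)\big)^w .$$
There are two cases.

- If $K(1)<1$, let $s\in(0,1)$ solve $K(s)=1$. Put $\kappa=s/(1-s)$ and $p_i=\exp(-D_i(s))$.
- If $K(1)\ge1$, let $\theta\ge1$ solve $\sum_i\exp(-\theta D_i(1))=1$. Put $p_i=\exp(-\theta D_i(1))$.

In both cases $\sum_ip_i=1$.

**Theorem 1.** *Fix $\mathbf e$, $w$ and $\varepsilon\in(0,1/2)$. As $n\to\infty$,*

| Condition | $\mathsf C(n)$ |
|---|---|
| $K(1/2)<1$ | $\Theta(\log n)$ |
| $K(1/2)=1$ | $\Theta(\log n\log\log n)$ |
| $K(1)<1<K(1/2)$ | $\Theta((\log n)^\kappa)$ |
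| $K(1)\ge1$ | $n^{1-1/\theta}\exp\big((\log n)^{1/2+o(1)}\big)$ |

*The upper bounds hold in every execution. The lower bounds hold on instances with $A^*=1-o(1)$, and they also apply to strategies required to have accuracy $1-\varepsilon$.*

Theorem 1 follows from Theorems 2–5 below. For illustration, take nine workers and error rate $0.3$. The cost is logarithmic for $d\le4$, a higher power of $\log n$ for $5\le d\le21$, and polynomial for $d\ge22$. At $d=10$ we have $\kappa\approx2.8$. With unlimited repetition, all these cases cost $O(\log n)$ [5].

Throughout, $c$ and $C$ are positive constants that depend only on $\mathbf e$ and $w$ and may change between occurrences. The first three rows of the table correspond to $\kappa<1$, $\kappa=1$ and $\kappa>1$. In these cases we write $g(x)=x$, $x\log x$ and $x^\kappa$, respectively.

## 3 TARGET NODE INFERENCE

### 3.1 Scores

Suppose that a node $v$ of type $i$ has error rate exactly $e_i$. Set
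$$\Lambda_v=\ln\frac{P_i(X_v)}{Q_i(X_v)},\qquad \Delta_v=\Lambda_v+\ln p_i .$$
We have $|\Delta_v|\le b$ for a constant $b$. When $K(1)<1$, the identity $\sum_xP_i(x)^sQ_i(x)^{1-s}=p_i^{1-s}$ gives
$$v\text{ off-path:}\qquad \mathbb E\exp(\Delta_v)=\mathbb E\exp(s\Delta_v)=p_i, \tag{1}$$
$$v\text{ on-path:}\qquad \mathbb E\exp(-(1-s)\Delta_v)=1,\qquad \mathbb E\Delta_v\ge\mu, \tag{2}$$
where $\mu=\min_i(D_i(1)-D_i(s))>0$.

### 3.2 From a List to a Node

The following lemma adapts the knockout tournament of Feige et al. [7].

**Lemma 1.** *Suppose that a procedure outputs at most $B$ nodes, which include $z$ with probability at least $1-\varepsilon/2$. Then $O(B\log(1/\varepsilon))$ further reads give an $\varepsilon$-accurate strategy.*

*Proof.* Run a knockout tournament on the list. For a match between $u$ and $v$ in round $j$, let $\ell_j=\lceil C(j+\ln(1/\varepsilon))\rceil$, and consider the nodes that reach exactly one of $u$ and $v$.

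If at least $\ell_j$ of these nodes are unread, read $\ell_j$ unread ones and advance the candidate that agrees with more of their answers. Otherwise, read all of them. This determines the ratio of the two posteriors given all labels. Advance the candidate with the larger posterior, breaking ties as the MAP estimate does.

The MAP estimate wins every match of the second kind. Given $z$, unread labels are independent of the history. By Hoeffding's inequality, $z$ loses a match of the first kind in round $j$ with probability at most $\varepsilon2^{-j-1}$. Hence the accuracy is at least $A^*-\varepsilon/2-\varepsilon/2$. Round $j$ has $O(B2^{-j})$ matches, which gives the cost. ∎

## 4 LOWER BOUNDS

### 4.1 The Hard Hierarchy

Start with the infinite $d$-ary tree in which a child of type $i$ has error rate exactly $e_i$. Let $p(v)$ be the product of the $p_i$ along the path to $v$. Given a large $N$, cut each branch at its first node with $p(v)\le1/N$, and call that node a *tip*. There are $\Theta(N)$ tips, all at depth $\Theta(\log N)$.

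Below each tip $v$, attach a path of $\lceil C\ln N\rceil$ nodes of type 1, and give the last node of this path prior probability $p(v)$. Then $n=\Theta(N\log N)$. For large $C$, a majority vote on each attached path is correct on all paths simultaneously with probability $1-o(1)$. Thus $A^*=1-o(1)$.

We may fix a strategy's random coins when bounding its probability of succeeding within a budget. At the price of one query, we also assume that it queries its output. A query *enters* $v$ if it is made at a proper descendant of $v$. A successful strategy therefore enters the target's tip and all ancestors of that tip.

For $v$ at or above a tip, let $M(v)$ be the sum of $\Delta$ along the path from the root to $v$, excluding the root.

**Lemma 2.** *Let $\mathcal L$ be a random antichain of nodes at or above the tips. Suppose that the event $v\in\mathcal L$ depends only on the labels along the path to $v$, and that it implies $M(v)\le-y$. Then the probability that an on-path member of $\mathcal L$ is entered within $x$ queries is at most $x\exp(-y)$.*

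*Proof.* Let $E_v$ be the event that $v\in\mathcal L$ and $v$ is entered within $x$ queries. Until it enters $v$, the strategy sees no label below $v$. So $E_v$ depends only on labels that are not below $v$.

Let $\mathbb P_0$ be the law under which all labels are off-path. Given $v\to z$, the labels not below $v$ have density $\exp(M(v))/p(v)$ with respect to $\mathbb P_0$. Since $\mathbb P(v\to z)=p(v)$,
$$\mathbb P(v\to z,\ E_v)=\mathbb E_0\big[\exp(M(v))\mathbf 1_{E_v}\big]\le\exp(-y)\,\mathbb P_0(E_v).$$
A query enters at most one member of an antichain, so $\sum_v\mathbf 1_{E_v}\le x$. Summing over $v$ proves the lemma. ∎

### 4.2 The Polylogarithmic Regimes

**Theorem 2.** *Suppose that $K(1)<1$. On the hard hierarchy, every strategy whose accuracy is at least a fixed positive constant has expected cost $\Omega(g(\log n))$.*

*Proof.* The types along the target's path are independent with law $p$. Continue this sequence past the tip with auxiliary types and on-path labels. The scores along it form a random walk $S_j$ with bounded i.i.d. increments satisfying (2).

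Put $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $j>\sigma_i$ with $S_j\ge S_{\sigma_i}+1$. The gaps $\sigma_{i+1}-\sigma_i$ are i.i.d. with finite mean. Let $h=\Theta(\log N)$ be the least depth of a tip. For $m=\lfloor ch\rfloor$ with $c$ small, we have $\sigma_m\le h/2$ with probability $1-o(1)$.

When $\sigma_i\le h/2$, let $z_i$ be the on-path node at depth $\sigma_i$. Let $t_i$ be the number of queries made before $z_i$ is first entered, or $\infty$ if it never is. Define $Z_i=t_{i+1}-t_i$ if $\sigma_{i+1}\le h/2$ and $t_{i+1}<\infty$. Otherwise set $Z_i=\infty$. We claim that, for large $N$,
$$\mathbb P(Z_i\ge x\mid Z_0,\dots,Z_{i-1})\ge c_1x^{-1/\kappa}\qquad\text{for all integers }1\le x\le h^{\kappa+1}, \tag{3}$$
where $c_1>0$ is a constant.

If an earlier $Z_j$ is infinite, then so is $Z_i$. Otherwise, condition on $z_i$ and on all labels not below it. These determine $t_0,\dots,t_i$. The identity of $z_i$ reveals nothing about what lies below it. Hence after $t_i$ queries the strategy faces an unread hierarchy of the same form, rooted at $z_i$, whose tips have depth at least $h/2$. Measure scores from this new root.

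For $y>0$, let $\tau$ be the time at which the walk first leaves $(-y,1)$. Optional stopping for the martingale $\exp(-(1-s)S_j)$ gives
$$1\le\exp(-(1-s))+\mathbb P(S_\tau\le-y)\exp((1-s)(y+b)).$$
Thus $\mathbb P(S_\tau\le-y)\ge c_0\exp(-(1-s)y)$ for a constant $c_0\in(0,1)$. Since the drift is positive, Hoeffding's inequality also gives $\mathbb P(\tau>h/2)\le\exp(-ch)$.

Let $\mathcal L$ consist of the nodes, at most $h/2$ levels down, where the score first leaves $(-y,1)$ and does so downward. If the target's path meets $\mathcal L$ at $v$, then the walk first reaches $1$ strictly below $v$. So $z_{i+1}$ cannot be entered without entering $v$. By Lemma 2, the conditional probability of $Z_i\ge x$ is at least
$$c_0\exp(-(1-s)y)-\exp(-ch)-x\exp(-y).$$
Choose $\exp(sy)=2x/c_0$. The expression becomes $\frac{c_0}2(2x/c_0)^{-1/\kappa}-\exp(-ch)$, which proves (3).

By (3), we can couple the $Z_i$ with i.i.d. integer variables $0\le U_i\le Z_i$ such that $\mathbb P(U_i\ge x)=c_1x^{-1/\kappa}$ in the stated range. If the strategy succeeds and $\sigma_m\le h/2$, its cost is at least $\sum_{i<m}U_i$. We consider three cases.

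- If $\kappa<1$, the sum is $\Omega(m)$ with probability $1-o(1)$, because $\mathbb P(U_i\ge1)=c_1$.
- If $\kappa=1$, the variable $\min\{U_i,\lfloor\sqrt m\rfloor\}$ has mean $\Omega(\log m)$ and variance $O(\sqrt m)$. By Chebyshev's inequality, the sum is $\Omega(m\log m)$ with probability $1-o(1)$.
- If $\kappa>1$, then $\mathbb P(\max_iU_i<x)\le\exp(-c_1mx^{-1/\kappa})$. This is arbitrarily small when $x$ is a small enough constant multiple of $m^\kappa$.

So for each $\delta>0$ there is $c_\delta>0$ such that the probability of succeeding within $c_\delta\,g(\log n)$ queries is at most $\delta+o(1)$. Take $\delta$ to be half the required accuracy. ∎

### 4.3 Beyond the Second Threshold

**Theorem 3.** *Suppose that $K(1)\ge1$, and fix $\varepsilon<1/2$. On the hard hierarchy, every strategy with accuracy at least $1-\varepsilon-o(1)$ has expected cost at least $n^{1-1/\theta}\exp(\Omega(\sqrt{\log n}))$.*

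*Proof.* Let $v$ be the target's tip. Let $G$ be the sum of $\Lambda_u-D_{\mathrm{type}(u)}(1)$ along the path to $v$. Since $\ln p_i=-\theta D_i(1)$,
$$M(v)=G+(1-1/\theta)\ln p(v)\le G-(1-1/\theta)\ln N .$$
The summands of $G$ come from an i.i.d. sequence that is bounded, centered and nondegenerate. Their number, divided by $\ln N$, converges in probability to a positive constant. By Anscombe's central limit theorem for randomly indexed sums [1], $G/\sqrt{\ln N}$ converges in law to a nondegenerate centered normal variable.

As $\varepsilon<1/2$, there are $a,\delta>0$ with $\mathbb P(G\le-a\sqrt{\ln N})\ge\varepsilon+3\delta$ for large $N$. Put $y=(1-1/\theta)\ln N+a\sqrt{\ln N}$. Apply Lemma 2 to the tips with $M\le-y$, taking $x=\lfloor\delta\exp(y)\rfloor$. With probability at least $\varepsilon+2\delta$, the target's tip is not entered within $x$ queries. The strategy fails with probability at most $\varepsilon+o(1)$, so it exceeds $x$ queries with probability at least $\delta$. Finally, $N=\Theta(n/\log n)$. ∎

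## 5 QUERY SELECTION

By Lemma 1, it suffices to build a short list. While doing so, we delete subtrees of prior mass zero, and we flip answers at random so that type $i$ has error rate exactly $e_i$. Sections 5.1–5.3 assume $K(1)<1$.

Exploring nodes in order of score is adequate on shallow trees, but a general tree may have depth of order $n$. We therefore need to skip along long paths. A skip at every step would add branching and change the exponent. We allow a skip only after the score has risen by a large constant, which happens rarely on false branches.

### 5.1 Probing a Heavy Path

The *heavy* child of a node is a fixed child whose subtree has the largest prior mass. The other children are *light*. For a node $u$, let $u=u_0,u_1,\dots,u_r$ be the path of heavy children down to a leaf.

Let $j^*$ be the largest $j$ with $u_j\to z$, or $0$ if there is none. For $j\ge1$, the true answer at $u_j$ is *yes* exactly when $j\le j^*$. With $\pi(T_{u_{r+1}})=0$, put
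$$\omega_j=\frac{\pi(T_{u_j})-\pi(T_{u_{j+1}})}{\pi(T_u)},\qquad \Gamma_k=\{0\}\cup\{j:\omega_j\ge2^{-k}\}.$$
Then $|\Gamma_k|\le2^k+1$.

We use the following result of Feige et al. [7]. If comparisons err independently with a fixed probability below $1/2$, one of $m$ ordered positions can be located with failure probability $\delta$ using $O(\log(m/\delta))$ comparisons in the worst case. The use of alternating blocks in the next proof is due to Geissmann et al. [8].

**Lemma 3.** *For each $k\ge1$ there is a procedure $\mathrm{Probe}(u,k)$ that reads $O(k)$ labels among $u_1,\dots,u_r$ and returns a set $J_k$ of $O(k)$ indices. Except with probability $\exp(-k)$, both of the following hold:*

1. *$J_k$ is empty or contains $j^*$;*
2. *if $j^*\in\Gamma_k$, then $j^*\in J_k$.*

*Proof.* Use one answer per node, degraded to the common error rate $\max_ie_i$. Extend the path to all integer positions by simulating noisy *yes* answers at $j\le0$ and noisy *no* answers at $j>r$. Divide the integers into blocks of length $\ell=\lceil Ck\rceil$. A block is a *candidate* if it meets $\Gamma_k$.

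Run noisy binary search once on the even-numbered candidates and once on the odd-numbered ones, each with failure probability $\exp(-k)/2$. To test whether $j^*$ lies beyond a candidate, use an answer from the next block that this run has not yet used. For large $C$, no block is exhausted. If $j^*$ lies in a candidate, the run of the matching parity receives independent noisy comparisons, as required.

Accept a returned block if its left neighbor has a majority of *yes* answers and its right neighbor has a majority of *no* answers. Let $J_k$ be the union of the accepted blocks and their neighbors, restricted to $\{0,\dots,r\}$.

Consider all neighbors of candidates on which the true answer is constant. For large $C$, they all have a correct strict majority, except with probability $2(2^k+1)\exp(-c\ell)\le\exp(-k)/2$. On this event, any accepted block has $j^*$ in itself or in a neighbor, and a returned block that contains $j^*$ is accepted. ∎

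### 5.2 Best-First Strategy

Algorithm 1 maintains *walk states* and *probe states*, each with a score and a base. A walk state has charge $d+1$, and a probe state $(u,k)$ has charge $Ck$. The charge bounds both the reads made and the nodes listed. The constant $\lambda$ is chosen in Section 5.3.

**Algorithm 1:** List building with budget $B$

```
1   insert a walk state at the root, with score 0 and base 0
2   while the queue is nonempty do
3       remove a state of largest score M; let M° be its base
4       stop if its charge would bring the total above B
5       if it is a walk state at v then
6           list v
7           for each child c of v do
8               read the label of c and set M' ← M + Δ_c
9               if M' < M° + λ, insert a walk state at c with score M', base M°
10              else insert the probe state (c,1) with score M', base M'
11      if it is a probe state (u,k) then
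12          J ← Probe(u,k)
13          for each j in J not returned by an earlier probe at u do
14              list u_j
15              at each light child of u_j, insert a walk state
                    with score M and base M
16          insert the probe state (u,2k) with base M°, and with
                score M° − k if J is nonempty and score M otherwise
```

The labels and the random coins determine a tree of states, regardless of the order of exploration. We call the whole chain $(u,1),(u,2),(u,4),\dots$ a *jump*. A *move* is a walk state or a jump. A *phase* begins at line 1 or line 15 and includes the subsequent walks and the jumps that end them.

A move at $v$ uses only labels below $v$. On any one branch of the state tree, distinct moves use disjoint sets of labels, where a walk is counted as using the label of the child that the branch follows. In particular, after a jump the branch continues in a light subtree that the jump has not read.

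### 5.3 Theoretical Guarantees

Fix a target $z$ with $\pi(z)>0$. Consider a jump at $u$ with initial score $M$. Its state $(u,k)$ has score $M-F_k$, where $F_k$ is the largest $k'<k$ with $J_{k'}\ne\emptyset$, or $0$ if there is none. Here $k$ and $k'$ range over powers of two. Define
$$R=\sum_kk\exp(-sF_k)\ge1 .$$
Since $|J_k|=O(k)$, we have for every real $t$:
$$\text{the charge of the jump's states with score}\ge t\ \text{ is at most }\ CR\exp(s(M-t)); \tag{4}$$
$$\text{the sum of }\exp(s\cdot\text{score})\text{ over the phases it starts is at most }\ CR\exp(sM). \tag{5}$$

Let $k^*$ be the least power of two with $j^*\in\Gamma_{k^*}$. Let $F$ be the value of $F_k$ at the first probe that returns $j^*$.

**Lemma 4.** *Such a probe exists almost surely. Moreover,*
$$\mathbb E[R\exp(sF)]\le Ck^*\qquad\text{and}\qquad\mathbb E\exp((1-s)F)\le C.$$

*Proof.* Let $f$ be the largest $k$ at which a conclusion of Lemma 3 fails, or $0$ if there is none. By Borel–Cantelli, $f$ is finite, and $\mathbb P(f=k)\le\exp(-k)$.

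Every probe with $k\ge\max\{k^*,2f\}$ returns $j^*$. Hence $F_k=k/2$ for all larger $k$, and so $R\le C(k^*+f)$. Any nonempty set returned before $j^*$ first appears is a failure, so $F\le f$. Both bounds follow by summing over the values of $f$, because $0<s<1$. ∎

The constants in (4), (5) and Lemma 4 do not depend on $\lambda$. We choose $\lambda>0$ so that $\exp(-(1-s)\lambda)$, multiplied by any product of at most two of these constants, is at most $1/2$. We may assume that each of them is at least 1.

**Lemma 5.** *Consider a move at an off-path node, with initial score $M$. Call a state of this move or of its descendants $t$-reachable if it and all its ancestors within this subtree have score at least $t$. The expected total charge of the $t$-reachable states is at most $C\exp(s(M-t))$.*

*Proof.* Assume $t\le M$, since otherwise there are no such states. First consider the current phase. Add dummy off-path nodes so that every node has all $d$ types of children. Stop each branch when its score falls below $t$, when it reaches a jump, or at a fixed depth exceeding the height of $T$.

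By (1) and $\sum_ip_i=1$, the leaves of this stopped tree satisfy
$$\mathbb E\sum_{\text{leaves}}\exp(s\cdot\text{score})=\exp(sM),\qquad \mathbb E\sum_{\text{leaves}}\exp(\text{score})=\exp(M). \tag{6}$$
Every leaf has score at least $t-b$, and there are fewer internal nodes than leaves. So the expected number of $t$-reachable walk states in this phase is at most $\exp(s(M-t+b))$.

Each jump uses fresh labels and has $j^*=0$, so $k^*=1$ and $\mathbb ER\le C$. By (4) and (6), the jumps of this phase have expected charge at most $C\exp(s(M-t))$. By (5) and (6), the phases they start have expected total weight at most $C\exp(sM)$, where the weight of a phase is $\exp(s\cdot\text{initial score})$.

Now suppose that the move begins a phase. Then all jumps of the phase have initial score at least $M+\lambda$. The second identity in (6) gives
$$\mathbb E\sum_{\text{jumps}}\exp(s\cdot\text{score})\le\exp(-(1-s)\lambda)\exp(sM).$$
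By the choice of $\lambda$, the next generation of phases then has expected weight at most $\frac12\exp(sM)$.

So after the first generation, the expected weight at least halves in each generation. Each phase contributes expected charge at most $C\exp(-st)$ times its weight. Summing the geometric series completes the proof. ∎

Almost surely, exactly one state of the state tree lists $z$. The path to this state is the *true branch*. Let $a_0,\dots,a_m$ be its moves, and let $M_0,\dots,M_m$ be their initial scores. Let $M_{m+1}$ be the score of the state that lists $z$. Thus a walk at $v\ne z$ adds an on-path increment $\Delta$, and a jump subtracts its value of $F$.

Let $\mathcal H_i$ record the randomness of $a_0,\dots,a_{i-1}$. For a walk this is the label of the on-path child. For a jump it is all of its labels and coins. Put
$$Y_i=M_{i+1}-\min_{j\ge i+1}M_j .$$

**Lemma 6.** *For all $y\ge0$, $\ \mathbb P(Y_i\ge y\mid\mathcal H_{i+1})\le C\exp(-(1-s)y)$.*

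*Proof.* Let $\xi_j=\exp(-(1-s)(M_j-M_{i+1}))$. By (2), $\xi_j$ is a martingale during walks. By Lemma 4, a jump multiplies its conditional mean by at most $C$.

Suppose that a phase, or the remainder of one, starts at value $\xi$. Apply the maximal inequality to its walks and Markov's inequality to its jump. The probability that it reaches a level $x$ is then at most $C\xi/x$.

The first new phase starts at expected value at most $C$, counting $0$ if it does not occur. In a complete phase, the score rises by at least $\lambda$ before the jump. So each later phase starts with at most half the expected value of the preceding one. Summing over phases gives $\mathbb P(\sup_j\xi_j\ge x\mid\mathcal H_{i+1})\le C/x$. Take $x=\exp((1-s)y)$. ∎

**Theorem 4.** *Suppose that $K(1)<1$ and $\varepsilon\in(0,1/2)$. Every instance with profile $\mathbf e$ and prior entropy $H\le\log_2n$ has an $\varepsilon$-accurate strategy that always makes at most*
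$$C\,g\!\left(\frac{1+H}{\varepsilon}\right)\log\frac1\varepsilon$$
*queries.*

*Proof.* Let $W$ be the total charge up to and including the listing of $z$, when Algorithm 1 runs without a budget. Write $W=\sum_iW_i$. Here $W_i$ counts the states of $a_i$ and the states descending from its children other than $a_{i+1}$. All these other children are at off-path nodes.

From the creation of $a_i$ until $z$ is listed, the queue contains a state of the true branch with score at least $\min_{j\ge i}M_j$. So every state counted in $W_i$ has at least this score, as do its ancestors back to $a_i$. This threshold is at least $M_i-b-Y_i$ for a walk, and it equals $M_i-F-Y_i$ for a jump.

Let $\mathcal H$ record all the randomness of the true branch. The off-path subtrees just described are independent of $\mathcal H$. Lemma 5, together with (4) and (5), therefore gives
$$\mathbb E[W_i\mid\mathcal H]\le C\rho_i\exp(sY_i),$$
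where $\rho_i=1$ for a walk and $\rho_i=R\exp(sF)$ for a jump. Note that $\rho_i\ge1$ and that $\rho_i$ is determined by $\mathcal H_{i+1}$.

Lemma 6 says that $\mathbb P(\exp(sY_i)\ge x\mid\mathcal H_{i+1})\le Cx^{-1/\kappa}$. By concavity of $\min\{\cdot,B\}$,
$$\mathbb E[\min\{W_i,B\}\mid\mathcal H_{i+1}]\le C\rho_i\,\psi(B),\qquad\psi(B)=1+\int_1^Bx^{-1/\kappa}\,dx. \tag{7}$$

It remains to bound $\mathbb E\sum_i\rho_i$. Every new phase on the true branch crosses a light edge, which at least halves the prior mass of the subtree. So there are at most $1+\log_2(1/\pi(z))$ phases. By (2) and optional stopping, each contains at most $1+(\lambda+b)/\mu$ walks in expectation.

For a jump at $u$, Lemma 4 gives
$$\mathbb E[\rho_i\mid\mathcal H_i]\le Ck^*\le C\big(1+\log_2(1/\omega_{j^*})\big).$$
If the next phase starts at $c$, then $\omega_{j^*}\ge\pi(T_c)/\pi(T_u)$. If the jump lists $z$, then $\omega_{j^*}\ge\pi(z)/\pi(T_u)$. Thus the logarithms telescope to at most $\log_2(1/\pi(z))$. Altogether,
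$$\mathbb E\sum_i\rho_i\le C\big(1+\log_2(1/\pi(z))\big).$$

Sum (7) over $i$, average over $z$, and apply Markov's inequality. This yields
$$\mathbb P(W>B)\le C(1+H)\,\psi(B)/B .$$
In the cases $\kappa<1$, $\kappa=1$ and $\kappa>1$, the function $\psi(B)$ is $O(1)$, $O(\log B)$ and $O(B^{1-1/\kappa})$, respectively. Hence $B=Cg((1+H)/\varepsilon)$ makes this probability at most $\varepsilon/2$. Lemma 1 completes the proof. ∎

### 5.4 Beyond the Second Threshold

**Theorem 5.** *Suppose that $K(1)\ge1$, and fix $\varepsilon>0$. Every instance with profile $\mathbf e$ has an $\varepsilon$-accurate strategy that always makes at most $n^{1-1/\theta}\exp(O(\sqrt{\log n\log\log n}))$ queries.*

*Proof.* For $u\in T_v$, let $\Lambda(v,u)$ and $I(v,u)$ be the sums of $\Lambda_c$ and $D_{\mathrm{type}(c)}(1)$ over the nodes $c$ on the path from $v$ to $u$, excluding $v$. If all these nodes are off-path, then $\mathbb E\exp(\Lambda(v,u))=1$, and so
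$$\mathbb P(\Lambda(v,u)\ge x)\le\exp(-x). \tag{8}$$
Put $\ell=\lceil C\ln n\rceil$ and $y=C'\sqrt{\ln n\ln\ln n}$, choosing first $C$ and then $C'$ large.

A *scan* of $v$ explores $\ell$ levels downward. The node $v$ survives. A descendant $u$ survives if its parent does and $\Lambda(v,u)\ge I(v,u)-y$. Only children of survivors are read, and all survivors are listed. If there is a survivor $\ell$ levels down, the scan points to the child of $v$ above one such survivor. Otherwise it points to the parent of $v$.

Run centroid search. That is, scan a centroid of the current component, remove it, and continue in the indicated component if there is one. Scans are always carried out in the whole tree.

Fix $z$. With correct directions, this search would visit a fixed sequence of at most $1+\log_2n$ centroids, ending at $z$. With probability $1-o(1)$, each centroid $v$ in this sequence has two properties:

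1. Every on-path $u$ within $\ell$ levels below $v$ satisfies $|\Lambda(v,u)-I(v,u)|\le y$. By Hoeffding's maximal inequality, this fails with probability at most $2\exp(-cy^2/\ell)\le(\ln n)^{-2}$.
2. No off-path child of $v$ leads to a survivor $\ell$ levels below $v$. By (8), this fails with probability at most $n\exp(y-c\ell)\le1/n$.

On this event, each scan either lists $z$ or points toward it. Hence $z$ is listed.

We now count the survivors of one such scan. At most $\ell+1$ are on-path. For an off-path $u$, let $a$ be its last on-path ancestor in $T_v$, or let $a=v$ if there is none. Under property 1, survival requires $\Lambda(a,u)\ge I(a,u)-2y$. By (8), this has probability at most $\exp(2y-I(a,u))$.

Among the nodes $u$ at any fixed depth below $a$, the definition of $\theta$ gives $\sum_u\exp(-\theta I(a,u))\le1$. Hölder's inequality then gives
$$\sum_u\exp(-I(a,u))\le n^{1-1/\theta}.$$
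There are $O(\ell^2)$ choices of $a$ and the depth, and $O(\log n)$ scans. So on the event above, the expected number of reads and listed nodes up to the listing of $z$ is $O(\log^3n)\exp(2y)\,n^{1-1/\theta}$.

Stop the search at $4/\varepsilon$ times this bound. For large $n$, the list contains $z$ with probability at least $1-\varepsilon/2$. Apply Lemma 1. ∎

## 6 RELATED WORK

**Interactive Graph Search.** Tao et al. [14] introduced IGS and used heavy paths to solve it without noise. Cong et al. [5] added priors together with node-dependent errors. Their analysis, like those of noisy binary search [7] and noisy graph search [6], relies on independent answers to repeated questions. Theorem 1 identifies exactly when a fixed cap on repetitions is compatible with logarithmic cost.

**Persistent Noise.** Geissmann et al. [8] search a list approximately with $O(\log n)$ unrepeatable comparisons. The closest work on trees is by Boczkowski et al. [4]. In their model each node holds a permanently faulty pointer, and the searcher recognizes the target on reaching it. They find a noise threshold for expected cost. For search with high probability, they obtain polylogarithmic query bounds whose exponent is determined up to a constant factor. For reachability queries, we obtain the exact thresholds, the exact exponent, and the order of growth up to constants on general trees. Arias-Castro et al. [2] study detection of a planted path when all labels are observed. Their threshold on the complete tree is the analogue of $K(1)=1$.

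**Sequential Decoding.** Our score is a Fano metric, and exploring the best state first is the stack algorithm of Zigangirov [15] and Jelinek [11]. The condition $K(1/2)=1$ corresponds to the cutoff rate. Pareto tails for decoding effort go back to Savage [13] and Jacobs and Berlekamp [10], and Arıkan [3] derived such lower bounds from guessing. These ideas underlie Section 4 and the analysis of walks in Section 5; see also [9, 12]. Those results concern decoders that extend paths through a code tree. Our lower bound allows arbitrary access to the hierarchy, and its tail estimate (3) loses only a constant factor, which the critical case requires. Our upper bound adds jumps that replace the depth of the tree by the entropy of the prior, without changing the exponent or losing a logarithmic factor.

## 7 CONCLUSION

For a fixed profile and panel size, the logarithmic guarantee of noisy IGS survives exactly when $\sum_i(4e_i(1-e_i))^w<1$. Otherwise, there are hierarchies on which the crowd's answers determine the target with high probability, yet every accurate strategy needs $\omega(\log n)$ queries. We have determined the worst-case cost up to constants when $K(1)<1$. When $K(1)\ge1$, our bounds agree on the polynomial exponent and leave a factor $\sqrt{\log\log n}$ in the exponent of the lower-order term. Hierarchies given by general DAGs and unknown error rates are not covered.
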